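# The Exact Worst-Case Rate of Two-Timescale Critic-Actor at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-actor algorithms update the policy with steps of order $t^{-\nu}$ and the critic with smaller steps of order $t^{-\sigma}$. For average reward MDPs with a linear critic, Panda and Bhatnagar stated a three-term bound on the mean squared error of the critic. We determine the worst-case exponent of this error for all $0<\nu<\sigma<1$ and every order of smoothness $p\ge2$ of the policy. When the mean actor update is the policy gradient, the exponent is
$$\min\big\{0,\ \max\{\sigma-2\nu,\ \ 2\sigma-\nu-1,\ \ 2\sigma-(4-2/p)\nu\}\big\}.$$
At $p=2$ this is their bound, which therefore cannot be improved. For smoother policies, their condition $2\sigma<3\nu$ relaxes to exactly $\sigma<(2-1/p)\nu$. The main lower bound comes from a four-state MDP with an exact critic, on which the actor behaves as a Brownian ratchet. The upper bound rests on a deterministic inequality showing that a polynomial cannot act as a ratchet, whatever its coefficients. We also show that an arbitrarily small bias in the actor update can prevent convergence.

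## 1 Introduction

An actor-critic (AC) method moves its policy slowly, so that the critic has time to evaluate it. A critic-actor (CA) method reverses this order (Bhatnagar, Borkar and Guin 2023). Its critic can be accurate only if the fast actor makes little net progress during the time over which the critic averages.

Panda and Bhatnagar (2025a) studied CA with a linear critic under the average reward criterion. Their bound on the time-averaged squared critic error is
$$\tilde O\big(T^{\sigma-2\nu}+T^{2\sigma-\nu-1}+T^{2\sigma-3\nu}\big).\tag{1}$$
It gives a sample complexity of $\tilde O(\epsilon^{-(2+\delta)})$. The first term corresponds to diffusion of the actor, and the second to its climbing a long, gentle slope.

The third term is harder to explain. It would be attained by an actor that travels in one direction forever, covering $\alpha^{3/2}$ per step of size $\alpha$, without gaining reward. One might expect this term to be an artefact of the Cauchy–Schwarz inequality.

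We show that such motion occurs. Ripples of height $\alpha$ in the objective can turn the sampling noise of an unbiased policy gradient into a steady drift. With $p$ bounded derivatives, the ripples can be as narrow as $\alpha^{1/p}$, and the drift is then of order $\alpha^{2-1/p}$ per step. We also prove that no $p$-smooth objective gives a drift with a smaller exponent.

***Main Contributions:***

(*a*) We construct instances that attain (1), up to logarithms, throughout the range in which it is nontrivial. They depend neither on the horizon nor on the critic's step sizes.

(*b*) We obtain the exact exponent for every $p\ge2$. For softmax policies with an unbiased actor update, the third term disappears.

(*c*) We prove an improve-or-localize inequality for perturbed gradient flows of polynomials of any degree. It is uniform in the coefficients and assumes nothing about the critical set.

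(*d*) We show that a bias $b$ in the actor update costs $b^2T^{2(\sigma-\nu)}$ in the worst case. Hence (1) does not hold for general MDPs under the standard assumptions.

**Notation:** Norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$.

## 2 Related Work

**Table 1: Bounds on the critic error of CA.**

| Reference | Separation $\alpha_t/\beta_t$ | Result | Lower bound |
|---|---|---|---|
| Panda and Bhatnagar (2025a) | Polynomial | Bound (1) | Not given |
| Panda and Bhatnagar (2025b) | $\sqrt{\log t}$ | $\tilde O(\epsilon^{-2})$ samples | Not given |
| This paper | Polynomial | Exact exponent for each $p\ge2$ | Matching |

Finite-time bounds for AC were proved by Wu et al. (2020) with two timescales, and by Olshevsky and Gharesifard (2023) and Chen and Zhao (2023) with one. Sarkar and Aggarwal (2026) and Lamouri, Baudry and Gast (2026) give lower bounds for nonlinear two-timescale recursions. In their examples the fast iterate tracks an equilibrium. Our fast iterate performs nonconvex stochastic gradient ascent and need not settle.

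The closest precursor of our upper bound is the analysis of stochastic gradient descent (SGD) by Fang, Lin and Zhang (2019). For a Lipschitz Hessian, which is the case $p=3$, they use a quadratic model to show that a quick exit from a small ball improves the objective. We borrow this scheme of successive balls. The name "improve or localize" is from Jin, Netrapalli and Jordan (2018). Near a nondegenerate manifold of optima, the drift of SGD is known to be $O(\alpha^2)$ per step (Katzenberger 1991; Li, Wang and Arora 2022). We need no such manifold.

Rectification of noise by a periodic potential is classical in physics (Reimann 2002). Chaudhari and Soatto (2018) pointed out that anisotropic noise sustains currents in SGD. Nota and Thomas (2020) showed that common actor updates need not be gradients.

Our geometric tool is the Lipschitz stratification of Mostowski (1985), in the forms due to Parusiński (1988) and Halupczok and Yin (2018). Chzhen and Schechtman (2026) use stratifications for a different purpose, to obtain rates for subgradient descent on semialgebraic functions.

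## 3 The Framework and Algorithm

### 3.1 Markov Decision Process

The state and action spaces are finite, and the reward is $r(s,a)$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$, transition matrix $P_\theta$, stationary distribution $\mu_\theta$ and average reward $L(\theta)$. We write $\mathbb E_\theta$ for expectation over a stationary transition $(s,a,s')$.

### 3.2 Function Approximation

The critic represents the differential value of $s$ by $\phi(s)^\top v$. Its target $v^*(\theta)$ solves
$$\mathbf A_\theta v^*(\theta)+\mathbb E_\theta[(r(s,a)-L(\theta))\phi(s)]=0,\qquad \mathbf A_\theta=\mathbb E_\theta[\phi(s)(\phi(s')-\phi(s))^\top].$$

### 3.3 Two-Timescale Critic-Actor Algorithm

We study Algorithm 1 of Panda and Bhatnagar (2025a). It follows one trajectory, with $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $r_t=r(s_t,a_t)$:
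$$\begin{aligned}
\delta_t&=r_t-L_t+(\phi(s_{t+1})-\phi(s_t))^\top v_t,& L_{t+1}&=L_t+\gamma_t(r_t-L_t),\\
v_{t+1}&=\Gamma(v_t+\beta_t\delta_t\phi(s_t)),&\theta_{t+1}&=\theta_t+\alpha_t\delta_t\psi_{\theta_t}(s_t,a_t).
\end{aligned}$$
Here $\Gamma$ projects onto a compact convex set $\mathcal C$ that contains $v_0$. The steps are
$$\alpha_t=c_\alpha(1+t)^{-\nu},\qquad\beta_t=c_\beta(1+t)^{-\sigma},\qquad\gamma_t=c_\gamma(1+t)^{-\nu},\qquad0<\nu<\sigma<1.$$

## 4 Finite-Time Analysis

**Assumption 1.** $\|\phi(s)\|\le1$ for every state $s$.

**Assumption 2.** For some $\lambda>0$ and all $\theta,v$, we have $v^\top\mathbf A_\theta v\le-\lambda\|v\|^2$. Also $v^*(\theta)\in\mathcal C$ for all $\theta$.

**Assumption 3 (Uniform ergodicity).** The chains $P_\theta$ converge to $\mu_\theta$ geometrically in total variation, uniformly in $\theta$ and the initial state.

For real $p\ge2$, put $D=\lceil p\rceil-1$. Call a function *$p$-smooth* if its derivatives of orders $1,\dots,D$ are bounded and its $D$-th derivative is Hölder with exponent $p-D$.

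**Assumption 4.** Each function $\theta\mapsto\log\pi_\theta(a|s)$ is $p$-smooth.

The case $p=2$ is the standard requirement of a bounded Lipschitz score. Softmax policies with linear logits satisfy Assumption 4 for every $p$.

The mean actor update and its bias are
$$M(\theta,v)=\mathbb E_\theta\big[(r-L(\theta)+(\phi(s')-\phi(s))^\top v)\,\psi_\theta(s,a)\big],\qquad b=\sup_{\theta,\ v\in\mathcal C}\|M(\theta,v)-\nabla L(\theta)\|.$$
For example, $b=0$ when the transitions do not depend on the action.

### 4.1 Sample Complexity Results

For a horizon $T$, write $\alpha=\alpha_T$, $\beta=\beta_T$ and $\rho=\alpha/\beta$. Put
$$z_t=v_t-v^*(\theta_t),\qquad\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2.$$

**Theorem 1 (Upper bound for the critic).** Under Assumptions 1–4, for every $\varepsilon>0$,
$$\mathcal E_T\le CT^\varepsilon\Big[\rho\alpha+\rho^2\Big(\frac1{\alpha T}+\alpha^{2-2/p}+b^2\Big)\Big].$$
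For $p\le3$, the factor $T^\varepsilon$ can be replaced by a power of $\log T$.

*Proof sketch.* The error is controlled by the displacement of the actor over $1/\beta$ steps. We cut the actor's path into pieces of radius at most $\alpha^{1/p}$ and apply Theorem 4 below to the Taylor polynomial of $L$ on each piece. Appendix A.3 gives the proof.

An *instance* consists of an MDP, a policy class, features and the set $\mathcal C$.

**Theorem 2 (Lower bounds for the critic).** Fix $p$, $\nu$ and $c_\alpha$. There are instances satisfying Assumptions 1–4, with $d=3$ and two features, on which the following bounds hold. Each bound is valid for every $\sigma\in(\nu,1)$, all $c_\beta,c_\gamma>0$, every initial condition and all large $T$.

(a) On one instance, $\mathcal E_T\ge c\min\{1,\ \rho\alpha+\rho^2\alpha^{2-2/p}\}$.

(b) If $\nu>1/3$, then on another, $\mathcal E_T\ge c\min\{1,\ \rho\alpha+\rho^2/(\alpha T\log^2T)\}$.

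(c) For each $b\in(0,1]$, there is an instance with bias $b$ on which $\|M(\theta,v)\|\equiv b$ and $\mathcal E_T\ge c\min\{1,\rho^2b^2\}$. Neither $c$ nor the threshold on $T$ depends on $b$.

In (a) and (b) there are four states, the bias is zero, and the features represent the value function of every $\pi_\theta$ exactly.

*Proof sketch.* The critic's target moves around a circle whose angle is the first coordinate of $\theta$. This coordinate is driven by a ratchet in (a), by a slope in (b), and by the bias in (c). In (a), another coordinate serves as a clock and shrinks the teeth as the step size falls. Appendix A.4 gives the proof.

**Corollary 3 (Exact exponent).** Over instances satisfying Assumptions 1–4 with $b=0$, the maximum of $\limsup_T\log\mathcal E_T/\log T$ is
$$e_p(\nu,\sigma)=\min\big\{0,\ \max\{\sigma-2\nu,\ 2\sigma-\nu-1,\ 2\sigma-(4-2/p)\nu\}\big\}.$$
If $\sigma\ge(2-1/p)\nu$, then $\liminf_T\mathcal E_T>0$ on instance (a).

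*Proof.* The upper bound follows from Theorem 1 and the boundedness of $z_t$. For the lower bound, use (a) if $\nu\le p/(3p-2)$. Otherwise $\nu>1/3$, and (b) applies. The last claim is immediate from (a). ∎

For example, take $\nu=0.4$ and $\sigma=0.65$. The critic error need not vanish when $p=2$. Its worst-case exponent is $-1/30$ when $p=3$, and $-1/10$ when $p\ge4$.

The first two exponents sum to $3(\sigma-\nu)-1$, so $e_p>-1/2$. Thus the $\delta$ in $\epsilon^{-(2+\delta)}$ cannot be removed by any choice of $\nu<\sigma$ or by any order of smoothness. For softmax policies with $b=0$, letting $p\to\infty$ gives
$$\mathcal E_T\le T^{\max\{\sigma-2\nu,\ 2\sigma-\nu-1\}+o(1)}.$$

*Remark.* The bounds of Panda and Bhatnagar (2025a,b) contain no bias term. As printed, Assumption 4(b) of the first paper compares scores at different state-action pairs. Taking equal parameters then forces the score to be constant, and hence zero. The second paper uses the usual Lipschitz condition, but also lists a positive lower bound on the rank-one matrices $\psi\psi^\top$, which we do not impose. Part (c) shows that, under the standard assumptions alone, neither the actor bound nor the critic bound holds without a bias term. Parts (a) and (b) show that (1) is sharp once the bias is absent.

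## 5 Pathwise Analysis

The following deterministic result is the main step in Theorem 1.

**Theorem 4 (Improve or localize for polynomials).** Let $Q$ be a polynomial of degree at most $D$ on $\mathbb R^d$. Let $T\ge2$ and $0<\tau\le T$, and let $x:[0,\tau]\to\mathbb R^d$ be 1-Lipschitz. Suppose that $W(t)=x(t)-\int_0^t\nabla Q(x(u))\,du$ satisfies
$$\|W(t)-W(s)\|\le\min\{|t-s|,\ |t-s|^{1/2}\}\quad\text{for all }s,t.$$
Then
$$Q(x(\tau))-Q(x(0))\ \ge\ \frac{\|x(\tau)-x(0)\|^2}{\Lambda\tau}-\Lambda,$$
where $\Lambda=C(d,D,\varepsilon)T^\varepsilon$ for any $\varepsilon>0$. If $D\le2$, one can take $\Lambda=4+\log T$.

In words, a perturbation with the regularity of a random walk cannot push $Q$ far down, even when it is chosen adversarially. Nor can it carry $x$ much faster than diffusion unless $Q$ rises.

*Proof sketch.* Suppose that every large descent passes near a given semialgebraic set. Away from a set of lower dimension, a larger descent must pass twice near the same, almost flat, sheet. Testing the dynamics against a Lipschitz vector field along that sheet gives a contradiction. So the larger descent passes near the lower-dimensional set, and after $d+1$ rounds no set is left. Appendix A.2 gives the proof.

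## 6 Future Work

For $p>3$, our constants depend on $d$ and are not explicit. We do not know the dimension-free exponent in this range, or whether $T^\varepsilon$ can be replaced by a power of $\log T$. Our instances use the unprojected actor of the finite-time theory, so they do not address the asymptotic results for a projected actor. It would also be useful to find conditions on the MDP under which a nonzero bias is harmless.

## A Appendix

We first deal with the Markov noise. We then prove Theorem 4, Theorem 1 and Theorem 2, in that order.

### A.1 Markov Noise

Let $\mathcal F_t$ be generated by $s_0,a_0,\dots,s_t$. Put $O_t=(s_t,a_t,s_{t+1})$, $\omega_t=(\theta_t,v_t,L_t)$ and $S_t=\sum_{j<t}\alpha_j$. The sequences $v_t$ and $L_t$ are bounded, and $\|\omega_{t+1}-\omega_t\|=O(\alpha_t)$.

By Assumption 3, the matrix $Z_\theta=(I-P_\theta+\mathbf 1\mu_\theta)^{-1}$ is uniformly bounded. We have $\partial\mu=\mu(\partial P)Z$ and $\partial Z=Z(\partial P-\mathbf 1\partial\mu)Z$. Differentiating these identities shows that $\mu_\theta$, $Z_\theta$ and $L$ are $p$-smooth. By Assumption 2, $v^*$ is then Lipschitz.

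The next lemma is the usual Poisson decomposition (Benveniste, Métivier and Priouret 1990).

**Lemma 1.** Let $f(\omega,O)$ be bounded and Lipschitz in $\omega$, with stationary mean $\bar f(\omega)$. Then
$$f(\omega_t,O_t)=\bar f(\omega_t)+\xi_{t+1}+q_t-q_{t+1}+O(\alpha_t),$$
where the $\xi_{t+1}$ are bounded martingale differences and $q_t$ is bounded and adapted.

*Proof.* Let $f_\omega(s)$ be the mean of $f$ given $s$, and put $h_\omega=Z_\theta f_\omega-\bar f(\omega)$. Then $h_\omega$ is bounded and Lipschitz in $\omega$, and $h_\omega-P_\theta h_\omega=f_\omega-\bar f(\omega)$. Take $q_t=h_{\omega_t}(s_t)$. Let $\xi_{t+1}$ be $f(\omega_t,O_t)+h_{\omega_t}(s_{t+1})$ minus its conditional mean. The remainder is $h_{\omega_{t+1}}(s_{t+1})-h_{\omega_t}(s_{t+1})$. ∎

Apply the lemma to the actor update. Its stationary mean is $M(\theta,v)$ for every value of the reward estimate, because the score has conditional mean zero. Since $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$, the corrected iterate $\tilde\theta_t=\theta_t+\alpha_tq_t$ satisfies
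$$\tilde\theta_{t+1}=\tilde\theta_t+\alpha_t\big(M(\theta_t,v_t)+\xi_{t+1}+O(\alpha_t)\big),\qquad\|\tilde\theta_t-\theta_t\|=O(\alpha_t).\tag{2}$$

### A.2 Pathwise Analysis

#### The Case of Degree at Most Two

Translate so that $x(0)=0$, and let $m(s)=s^{-1}\int_0^sx$. Since $\nabla Q$ is affine,
$$s\nabla Q(m)=x-W=s\dot m+m-W.$$
Therefore
$$\frac d{ds}Q(m)=\|\dot m\|^2-\frac{\langle W,\dot m\rangle}s+\frac{\langle m,\dot m\rangle}s\ \ge\ -\frac{\|W\|^2}{4s^2}+\frac d{ds}\frac{\|m\|^2}{2s}.$$
Integrating gives
$$Q(m(\tau))-Q(x(0))\ge\frac{\|m(\tau)-x(0)\|^2}{2\tau}-\frac{1+\log T}4.$$
The reversed path satisfies the hypotheses for $-Q$ and has the same mean. So the same bound holds for the passage from $m(\tau)$ to $x(\tau)$. Adding the two bounds proves Theorem 4 for $D\le2$.

#### The Case of General Degree

In this subsection, constants depend only on $d$, $D$ and $\varepsilon$. Call a set *tame* if it is closed, semialgebraic, and described by a bounded number of polynomials of bounded degree. The coefficients are unrestricted. We use two published facts, in which the bounds in the conclusion depend only on the ambient dimension and the bounds in the hypothesis.

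**Fact 1** (Yomdin and Comte 2004, Chapter 4). The intersection of a tame set with a ball of radius $H$ has a bounded number of connected components. Any two points of one component are joined within it by a piecewise $C^1$ curve of length $O(H)$.

**Fact 2** (Halupczok and Yin 2018, Theorem 1.3.5; Parusiński 1988, Proposition 1.5). A compact tame set $X\subset\mathbb R^n$ has a filtration by tame sets
$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$$
with the following properties.

- Each stratum $X^i\setminus X^{i-1}$ is empty or an $i$-dimensional $C^1$ manifold.
- For $i\ge1$, each vector $\mathsf v$ tangent to this stratum at a point $y$ extends to a vector field on $X$ that is tangent to all strata and has Lipschitz constant at most $C\|\mathsf v\|/\operatorname{dist}(y,X^{i-1})$.

The first reference supplies Lipschitz stratifications with one constant for a whole semialgebraic family. The second extends the field that equals $0$ on $X^{i-1}$ and $\mathsf v$ at $y$. One may add an isolated point to $X$ beforehand, so that $X^0\ne\emptyset$.

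Fix $Q$ and $x$ as in Theorem 4. Put $E(t)=Q(x(t))$ and $\mathbf c(t)=(x(t),E(t))$, and note that $|\dot E|\le2$. Let $\operatorname{dist}_r$ denote distance in the norm $(\|x\|^2/r^2+E^2)^{1/2}$ on $\mathbb R^{d+1}$. For $r'\le r$,
$$\operatorname{dist}_r\le\operatorname{dist}_{r'}\le(r/r')\operatorname{dist}_r.$$

**Lemma 2.** Let $Y\subset\mathbb R^{d+1}$ be tame, of dimension at most $m\le d$. Let $1\le r\le T$, $K\ge1$ and $H\ge\max\{K,\log T,C\}$. There are a constant $N$ and a tame set $Y'$ of dimension at most $m-1$ with the following property. Let $I$ be an interval such that:

1. $|I|\le r^2$;
2. on $I$, the path $x$ is $\frac12$-Hölder with constant $H$, and $E$ has oscillation at most $H$;
3. $\operatorname{dist}_r(\mathbf c(I),Y')\ge H^5$.

Then among any $N$ times in $I$ at which $\operatorname{dist}_r(\mathbf c(\cdot),Y)\le K$, there are two, $s<t$, with
$$\frac{t-s}{r^2}\big(E(t)-E(s)\big)\ \ge\ \frac{\|x(t)-x(s)\|^2}{2r^2}-CK^2.\tag{3}$$

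*Proof.* Divide $x$ by $r$ and time by $r^2$, and replace $Q$ by $Q(r\,\cdot)$. Then $\operatorname{dist}_r$ becomes Euclidean distance and $|I|\le1$. The Hölder constants of $x$ and $W$ are unchanged, and both are now $r$-Lipschitz.

*Step 1: the set $Y'$.* Put $P(x,E)=Q(x)-E$. Let $\mathcal B$ be a closed ball containing the $H^6$-neighbourhood of the whole curve $\mathbf c$. Choose $\kappa>0$ with $\kappa\|\nabla P\|\le1$ on $\mathcal B$. Apply Fact 2 to
$$X=\{(y,0,0):y\in\mathcal B\}\ \cup\ \{(y,\kappa P(y),0):y\in\mathcal B\}\ \cup\ \big((Y\cap\mathcal B)\times\{0\}\times[0,1]\big).$$
Let $Y'$ be the projection of $X^{m-1}$ to $\mathbb R^{d+1}$. We identify $y$ with $(y,0,0)$.

We claim that $Y\cap\mathcal B\subset X^m$. The part of $X$ with positive last coordinate is open in $X$ and has dimension at most $m+1$. So it lies in $X^{m+1}$, as does its closure. Suppose that $y\in Y\cap\mathcal B$ is not in $X^m$. Near $y$, the set $X^{m+1}$ is then a $C^1$ manifold containing the vertical segment above $y$, so the vertical direction is tangent to it. This is impossible, because the last coordinate attains its minimum at $y$.

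*Step 2: tangent fields nearly preserve $P$.* Let $(\Xi,\Xi',\Xi'')$ be an $l$-Lipschitz field tangent to the strata, split according to the three blocks of coordinates. Near a generic point of either of the first two pieces of $X$, the set $X$ coincides with that piece. By continuity, the field is tangent to both pieces everywhere. Thus
$$\Xi'(y,0,0)=0,\qquad\Xi'(y,\kappa P,0)=\kappa\langle\nabla P(y),\Xi(y,\kappa P,0)\rangle.$$
It follows that $|\langle\nabla P,\Xi(y,\kappa P,0)\rangle|\le l|P|$. Since $\kappa\|\nabla P\|\le1$, we obtain
$$|\langle\nabla P(y),\Xi(y)\rangle|\le2l\,|P(y)|\qquad(y\in\mathcal B).\tag{4}$$
Inequalities of this type go back to Parusiński (1994).

*Step 3: choice of the field.* For each of the $N$ times, choose a point of $Y$ within distance $K$. These points lie in a ball of radius $3H$ centred on $\mathbf c(I)$. By Fact 1, for a suitable constant $N$, two of them are joined in $Y$, inside that ball, by a curve of length $O(H)$. Call them $y,y'$, with times $s<t$. Write $\Delta x$, $\Delta E$ and $\Delta W$ for increments over $[s,t]$.

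If $m=0$, then $y=y'$ and (3) is immediate. Otherwise the curve lies in $X^m\setminus X^{m-1}$, at distance at least $H^5/2$ from $X^{m-1}$. Extend an orthonormal basis of the tangent space at $y$ by Fact 2. This shows that the tangent spaces along the curve are within angle $O(H^{-4})$ of the one at $y$. So the projection $\mathsf v=(\mathsf v_x,\mathsf v_E)$ of $y'-y$ onto that space satisfies
$$\mathsf v_x=\Delta x+O(K),\qquad\mathsf v_E=\Delta E+O(K),\qquad\|\mathsf v\|=O(H).$$
Extend $\mathsf v$ to a field with Lipschitz constant $l=O(H^{-4})$.

*Step 4: testing the dynamics.* Evaluate the field at the fixed height $E(s)$, and write $\Xi(x(u),E(s))=(\xi(u),e(u))$. Then $(\xi,e)=\mathsf v+O(H^{-3})$ on $[s,t]$. By (4),
$$\langle\xi(u),\nabla Q(x(u))\rangle=\mathsf v_E+O(1).$$
Put $U=x-W$, so that $\dot U=\nabla Q(x)$. Then
$$\int_s^t\langle\xi,dU\rangle=(t-s)\mathsf v_E+O(1).$$

Now compare successive dyadic Riemann sums for this integral. The sums at levels $k$ and $k+1$ differ by at most $Cl\min\{H^2,r^22^{-k}\}$. Summing over $k$ gives
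$$\int_s^t\langle\xi,dU\rangle=\langle\xi(s),\Delta x-\Delta W\rangle+O(lH^2\log T)=\langle\mathsf v_x,\Delta x-\Delta W\rangle+O(1).$$
Since $\|\Delta W\|\le1$, we conclude that $(t-s)\Delta E\ge\|\Delta x\|^2-CK\|\Delta x\|-CK$. This implies (3). ∎

In the next two lemmas, $1/\varepsilon$ is an integer and $T$ is large. Put $\mathsf R=T^\varepsilon$ and $\mathcal R=\{1,\mathsf R,\mathsf R^2,\dots,T\}$. Say that an interval $I$ is *$K$-close* to $Y$ if
$$\operatorname{dist}_{\sqrt{|I|}}(\mathbf c(I),Y)\le K.$$
Both proofs start from the graph $Y_d$ of $Q$, to which every interval is $0$-close. Given $Y_m$, $K$ and $H$, we let $Y_{m-1}$ be the union over $r\in\mathcal R$ of the sets $Y'$ from Lemma 2. This set is tame because $|\mathcal R|$ is bounded. The last set, $Y_{-1}$, is empty.

**Lemma 3.** Let $B\ge\mathsf R$ and $A=21^{d+1}$. On any interval where $E$ has oscillation at most $B$, the path $x$ is $\frac12$-Hölder with constant $B^A$.

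*Proof.* Set $K_d=B$ and $K_{m-1}=K_m^{21}$. We prove the following by descending induction on $m$.

> Every interval $I$ with $\operatorname{osc}_IE\le B$ and $\|\Delta x\|\ge K_m\sqrt{|I|}>0$ is $K_m$-close to $Y_m$.

The case $m=-1$ is the lemma. Assume the statement for $m$, and put $K=K_m$ and $H=K^4$. Let $I$ satisfy the hypothesis for $m-1$.

Choose a shortest subinterval $I_0$ with $\|\Delta x\|\ge H\sqrt{|I_0|}>0$. It exists because such intervals have length at least $H^2$. On $I_0$, the Hölder constant of $x$ is $H$. Let $r$ be the least element of $\mathcal R$ with $r^2\ge|I_0|$, so that $r\le\mathsf R\sqrt{|I_0|}$.

Divide the displacement over $I_0$ into $2N$ equal slabs perpendicular to it. Each odd slab is crossed during a subinterval on which $x$ stays in that slab. The induction hypothesis applies to these subintervals, because $H/(2N)\ge K$. We obtain $N$ times at which $\operatorname{dist}_r(\mathbf c,Y_m)\le K$, and whose positions are pairwise at least $Hr/(2N\mathsf R)$ apart.

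For any two of these times, (3) would give $B\ge H^2/(8N^2\mathsf R^2)-CK^2$. This is false, since $B,\mathsf R\le K$ and $K$ is large. So condition 3 of Lemma 2 fails. Hence $I$ is $\mathsf RH^5$-close to $Y_{m-1}$, and $\mathsf RH^5\le K^{21}$. ∎

**Lemma 4.** For all $s<t$, we have $E(t)-E(s)\ge-\mathsf R^{A'}$, where $A'=(25A+2)^{d+1}$.

*Proof.* Set $K_d=\mathsf R$ and $K_{m-1}=K_m^{25A+2}$. We prove the following by descending induction on $m$.

> Every interval over which $E$ drops by at least $K_m$ is $K_m$-close to $Y_m$.

Again, the case $m=-1$ is the lemma. Assume the statement for $m$, and put $K=K_m$, $B=K^5$ and $H=B^A$. Let $I$ satisfy the hypothesis for $m-1$. Pass to a subinterval on which $E$ descends through a band of height $B$ without leaving it. By Lemma 3, $x$ is Hölder there with constant $H$.

Let $N'=(2N)^{|\mathcal R|}$, and cut the band into $N'$ equal sub-bands. The first hitting times of their lower edges define consecutive intervals $J_1,\dots,J_{N'}$. Each $J_i$ ends with a subinterval that crosses the $i$-th sub-band while staying in it. Since $B/N'\ge K$, there is a time $u_i\in J_i$ such that $E(u_i)$ lies in that sub-band and
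$$\operatorname{dist}_{\sqrt{|J_i|}}(\mathbf c(u_i),Y_m)\le K.$$

Label $J_i$ with the least $r\in\mathcal R$ for which $r^2\ge N'|J_i|$. Since $|J_i|\ge1$, this label also satisfies $r^2\le\mathsf R^2N'|J_i|$.

A word of length $(2N)^k$ over $k$ ordered letters contains a consecutive run whose largest letter occurs at least $2N$ times. Indeed, if the top letter occurs fewer times, deleting it leaves a run of length at least $(2N)^{k-1}$, and we use induction on $k$.

Take such a run of labels, with largest label $r$. The union of its intervals has length at most $r^2$. Select $u_i$ at the first, third, …, $(2N-1)$-th occurrences of $r$. Any two selected times $s<t$ are separated by a whole interval labelled $r$. Therefore
$$\frac{t-s}{r^2}\ge\frac1{N'\mathsf R^2},\qquad E(t)-E(s)\le-\frac B{N'}.$$
So (3) would give $K^5\le CN'^2\mathsf R^2K^2$, which is false. Condition 3 of Lemma 2 must fail. As $r\le\mathsf R^2\sqrt{|I|}$, the interval $I$ is $\mathsf R^2H^5$-close to $Y_{m-1}$, and $\mathsf R^2H^5\le K_{m-1}$. ∎

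#### Proof of Theorem 4

The exponent $A'$ does not depend on $\varepsilon$, and bounded $T$ is covered by $|\dot E|\le2$. After renaming $\varepsilon$, Lemma 4 therefore gives $\Delta Q\ge-\Lambda_0$ for every admissible pair $(Q,x)$, where $\Lambda_0=CT^\varepsilon\ge1$.

Let $\zeta=\Delta x/(4\Lambda_0\tau)$, so that $\|\zeta\|\le1$, and let $k=2+\|\zeta\|\sqrt\tau$. Replacing $Q$ by $Q_\zeta=Q-\langle\zeta,\cdot\rangle$ replaces $W(t)$ by $W(t)+\zeta t$. So the path $x/k$ is admissible for the polynomial $Q_\zeta(k\,\cdot)/k^2$. Hence
$$\Delta Q\ \ge\ \langle\zeta,\Delta x\rangle-\Lambda_0k^2\ \ge\ \frac{\|\Delta x\|^2}{8\Lambda_0\tau}-8\Lambda_0.\qquad∎$$

### A.3 Convergence of the Critic

Throughout this subsection $T$ is large, and $n=\lceil C_0/\beta\rceil=o(T)$ for a large constant $C_0$. Put
$$\mathcal D_T=\max_{i\le n}\ \frac1T\sum_{T/2\le t\le2T}\mathbb E\|\theta_{t+i}-\theta_t\|^2.$$

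**Lemma 5.** $\displaystyle\frac1T\sum_{t=T}^{2T}\mathbb E\|z_t\|^2\le C\Big(\alpha+\frac1{\beta T}+\mathcal D_T\Big)$.

*Proof.* Fix $t$, and put $v^\circ=v^*(\theta_t)$ and $y_j=L_j-L(\theta_j)$. For $t\le j<t+n$, nonexpansiveness of $\Gamma$ gives
$$\|v_{j+1}-v^\circ\|^2\le\|v_j-v^\circ\|^2+2\beta_j\langle v_j-v^\circ,\delta_j\phi(s_j)\rangle+C\beta^2.$$
The stationary mean of $\delta_j\phi(s_j)$ is $\mathbf A_{\theta_j}z_j-y_j\mathbb E_{\theta_j}\phi$. So the stationary mean of the inner product is at most
$$-\tfrac\lambda2\|v_j-v^\circ\|^2+C\big(\|\theta_j-\theta_t\|^2+y_j^2\big).$$

Apply Lemma 1 to the inner product, conditionally on $\mathcal F_t$, and unroll the recursion. The weights $\beta_j\prod_{j<i<t+n}(1-\lambda\beta_i)$ have bounded sum. Their maximum and total variation are $O(\beta)$. After summation by parts, the noise therefore contributes $O(\alpha)$ in expectation. For $C_0$ large, and since $v^*$ is Lipschitz,
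$$\mathbb E\|z_{t+n}\|^2\le\tfrac12\mathbb E\|z_t\|^2+C\alpha+C\,\mathbb E\|\theta_{t+n}-\theta_t\|^2+C\beta\sum_{j=t}^{t+n-1}\mathbb E\big[\|\theta_j-\theta_t\|^2+y_j^2\big].$$
Sum over $T-n\le t\le2T-n$, and absorb the first term on the right at a cost of $O(n)$. This gives the claim with the additional term $CT^{-1}\sum_{j=T-n}^{2T}\mathbb Ey_j^2$.

The same argument applies to $L_t$, with target $L(\theta_t)$, step $\gamma_t$ and window $\lceil C_0/\alpha\rceil\le n$. Its mean update is $-y_t$, so no additional term appears. This bounds the average of $\mathbb Ey_j^2$ by $C(\alpha+n/T+\mathcal D_T)$, which completes the proof. ∎

#### Proof of Theorem 1

Let $\vartheta$ be the piecewise linear path with $\vartheta(S_t)=\tilde\theta_t$ for $T/2\le t\le3T$. Its duration is $S\asymp\alpha T$. Put $\bar b=b+\alpha$. By (2),
$$\dot\vartheta=\nabla L(\vartheta)+\xi+O(\bar b),$$
where $\xi$ equals $\xi_{t+1}$ on $[S_t,S_{t+1})$.

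By Azuma's inequality and a union bound, the following holds with probability at least $1-T^{-4}$. The integral of $\xi$ over every interval of length $h$ has norm at most $C\min\{h,\sqrt{\alpha h\log T}\}$. The complementary event contributes $O(\rho^2T^{-4})$ to $\mathcal D_T$, so we work on the good event.

*One block.* Consider a block of duration $\tau\le\rho$ on which $\vartheta$ stays within $R\le1$ of its starting point. Let $Q$ be the Taylor polynomial of $L$ of degree $D$ at that point. On the block,
$$|L-Q|\le CR^p,\qquad\|\nabla L-\nabla Q\|\le CR^{p-1}.$$
So the increments of $\vartheta-\int\nabla Q(\vartheta)$ over a time $h$ are at most $\min\{Ch,\sqrt{\mathsf ah}\}$, where
$$\mathsf a=C\big(\alpha\log T+\tau\bar b^2+\tau R^{2p-2}\big).$$
Measure time in units of $\alpha$, space in units of $\sqrt{\mathsf a\alpha}$, and $Q$ in units of $\mathsf a$. The hypotheses of Theorem 4 then hold. After enlarging $\Lambda$ by a factor $C\log T$, we obtain
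$$\Delta L\ \ge\ \frac{\|\Delta\vartheta\|^2}{\Lambda\tau}-\Lambda\big(\alpha+\tau R^{2p-2}+R^p+\tau\bar b^2\big).\tag{5}$$

*Summing over blocks.* Choose
$$\tau_1=\min\{\rho,\alpha^{2/p-1}\},\qquad R^2=\alpha\tau_1,\qquad\tau_0=\tau_1/(6\Lambda^2).$$
Then $R^p\le\alpha$ and $\tau_0R^{2p-2}\le\alpha$. Cut the path into consecutive blocks. A block ends when $\vartheta$ reaches distance $R$ from its start, when time $\tau_0$ has elapsed, or when the path ends.

On each block, the subtracted term in (5) is at most $3\Lambda\alpha+\Lambda\tau\bar b^2$. On a block that reaches distance $R$, the quantity $3\Lambda\alpha=R^2/(2\Lambda\tau_0)$ is at most half of the first term. There are at most $S/\tau_0+1$ other blocks. Since $L$ is bounded, summing (5) gives
$$\sum_{\text{blocks}}\frac{\|\Delta\vartheta\|^2}\tau\le C\Lambda^4\Big(1+\frac{S\alpha}{\tau_1}+S\bar b^2\Big).\tag{6}$$

*Displacement.* The left side of (6) equals $\int\|\dot{\bar\vartheta}\|^2$, where $\bar\vartheta$ interpolates linearly between the endpoints of the blocks. Also $\|\vartheta-\bar\vartheta\|\le2R$. For $i\le n$, the Cauchy–Schwarz inequality gives
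$$\|\theta_{t+i}-\theta_t\|^2\le C(R^2+\alpha^2)+C\rho\int_{S_t}^{S_{t+i}}\|\dot{\bar\vartheta}\|^2.$$
Almost every instant lies in at most $n$ of these windows, and $n/T\asymp\rho/S$. We also have $R^2\le\rho\alpha$ and $\alpha/\tau_1\le\alpha/\rho+\alpha^{2-2/p}$. Hence
$$\mathcal D_T\le C\Lambda^4\Big[\rho\alpha+\rho^2\Big(\frac1{\alpha T}+\alpha^{2-2/p}+b^2\Big)\Big].$$

The bracket dominates the other two terms in Lemma 5. Multiplied by $T$, it is comparable to $T^{c_1}+b^2T^{c_2}$ for some $c_1,c_2>0$. We can therefore sum over dyadic ranges of $t$. Renaming $\varepsilon$ proves the theorem. If $p\le3$, then $D\le2$ and $\Lambda=O(\log^2T)$. ∎

### A.4 Lower Bounds

#### The Common Construction

Write $\theta=(x,y,w)$ and $\mathbf n=(1,\sqrt2,0)$. Fix a small $\eta\in(0,1/20)$ and a $p$-smooth function $J$ with $|J|\le\eta$ and $\|\nabla J\|\le\eta$. Both are specified later.

The states are $\pm e_1,\pm e_2\in\mathbb R^2$, and $\phi(s)=s$. Each new state is drawn uniformly, independently of the past. An action is a tuple $(j,a^0,a^1,a^2)\in\mathbb Z_3\times\{\pm1\}^3$. The policy ignores the state and draws the four components independently, with
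$$\mathbb P(j)=\frac2{27}\Big(2+\cos\Big(\frac3{\sqrt2}\langle\mathbf n,\theta\rangle-\frac{2\pi j}3\Big)\Big)^2,\qquad\mathbb Ea^0=J(\theta),\qquad\mathbb E(a^1,a^2)=\eta(\cos x,\sin x).$$
The reward is $r=a^0+\eta\langle s,(a^1,a^2)\rangle$. The set $\mathcal C$ is the disc of radius $\eta$.

Direct computation gives
$$L=J,\qquad M=\nabla J,\qquad\mathbf A_\theta=-\tfrac12I,\qquad v^*(\theta)=\eta^2(\cos x,\sin x).$$
The differential value of $s$ is $\langle s,v^*(\theta)\rangle$. So Assumptions 1–4 hold, $b=0$, and the critic is exact.

The component $j$ supplies the noise. Its score $\psi^{(j)}$ has mean zero and covariance
$$4\sum_j\nabla\sqrt{\mathbb P(j)}\ \nabla\sqrt{\mathbb P(j)}^{\,\top}=2\mathbf n\mathbf n^\top.$$
In (2) we have $q_t=(\langle s_t,\partial_xv^*(\theta_t)\rangle,0,0)$ and $\xi_{t+1}=\delta_t\psi^{(j)}+\xi'$, where neither $\delta_t$ nor $\xi'$ involves $j$. Since $\mathbb E[\delta_t^2|\mathcal F_t]\ge1-J^2\ge\frac12$,
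$$\mathbb E[\xi_{t+1}\xi_{t+1}^\top|\mathcal F_t]\succeq\mathbf n\mathbf n^\top.\tag{7}$$
If $|L_t|\le3\eta$, then $\delta_t=a^0+O(\eta)$ and $\xi'=O(\eta)$. In that case, with an absolute implied constant,
$$\mathbb E[\xi_{t+1}\xi_{t+1}^\top|\mathcal F_t]=2\mathbf n\mathbf n^\top+O(\eta).\tag{8}$$

Almost surely, $|L_t|\le3\eta$ for all large $t$. To see this, note that up to a vanishing term, $L_t$ is a weighted sum of past rewards. The weights are nonnegative, are $O(\gamma_t)$, and sum to at most one. The conditional means of the rewards are at most $2\eta$ in absolute value. Azuma's inequality and the Borel–Cantelli lemma give the claim.

#### Supporting Lemmas

The first lemma converts motion of the actor into error of the critic.

**Lemma 6.** Let $I\subset[T/4,T]$ be an interval of length at least $cT$. Let $u=u_T\in[0,1]$, and put $\Theta=\min\{1,\rho u+\sqrt{\rho\alpha}\}$. Let $\zeta_{i+1}$ be bounded martingale differences with conditional variance at least $c$. Suppose that, with probability tending to one, all $t<t+n$ in $I$ satisfy
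$$x_{t+n}-x_t=V_{t,n}+\sum_{i=t}^{t+n-1}\alpha_i\zeta_{i+1}+O(n\alpha^2)+o(\Theta),\qquad cn\alpha u\le V_{t,n}\le Cn\alpha u.$$
Then $\mathcal E_T\ge c\,\Theta^2$ for all large $T$.

*Proof.* Let $n\le1/\beta$ be the largest integer for which $\Delta=n\alpha u+\sqrt n\,\alpha$ is at most a small constant $c_0$. Then $\Delta\asymp\Theta$ and $n\alpha^2\le c_0\Delta$.

The martingale sum $\mathcal M$ has mean zero, second moment of order $n\alpha^2$, and fourth moment $O(n^2\alpha^4)$. Hölder's inequality gives $\mathbb E\mathcal M_+=\frac12\mathbb E|\mathcal M|\ge c\sqrt n\,\alpha$. By the Paley–Zygmund and Chebyshev inequalities, $c\sqrt n\,\alpha\le\mathcal M\le C\sqrt n\,\alpha$ with probability bounded below.

For $c_0$ small, it follows that $c\Delta\le x_{t+n}-x_t\le1$ with probability bounded below. Thus
$$\mathbb E\|v^*(\theta_{t+n})-v^*(\theta_t)\|^2\ge c\,\Theta^2.\tag{9}$$

The mean critic update is $-z_i/2$. For large $T$, the projection acts only when $\|v_i\|>\eta/2$, in which case $\|z_i\|\ge\eta/4$. So it changes an update by at most $C\beta\|z_i\|$. Lemma 1 and the bound $n\beta\le1$ now give
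$$\mathbb E\|v_{t+n}-v_t\|^2\le\frac Cn\sum_{i=t}^{t+n-1}\mathbb E\|z_i\|^2+C(\beta+\alpha^2).$$
Here $\beta+\alpha^2=o(\Theta^2)$, because $\rho\to\infty$. Comparing with (9), we obtain
$$c\,\Theta^2\le\mathbb E\|z_t\|^2+\mathbb E\|z_{t+n}\|^2+\frac1n\sum_{i=t}^{t+n-1}\mathbb E\|z_i\|^2.$$
Since $n=o(T)$, summing over $t$ proves the lemma. ∎

The second lemma provides both the slope and the clock. Put $\langle w\rangle=\sqrt{4+w^2}$, and define
$$g(w)=\int_0^w\frac{c_g\,du}{\langle u\rangle\log^2\langle u\rangle},\qquad G(w)=\int_0^w\frac{du}{g'(u)}.$$
Choose $c_g>0$ so that $|g|\le\eta/2$ and $|g'|\le\eta/2$. All derivatives of $g$ are bounded.

**Lemma 7.** Suppose that an adapted sequence satisfies
$$w_{t+1}=w_t+\alpha_t\big((1+\iota_t)g'(w_t)+\zeta_{t+1}+e_t\big),$$
where $|\iota_t|\le\frac12$ and the $\zeta_{t+1}$ are bounded martingale differences. Suppose also that either $e_t=0$, or $\nu>1/3$ and $e_t=O(\alpha_t)$. Then, almost surely,
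$$G(w_t)=\sum_{i<t}\alpha_i(1+\iota_i)+o(S_t).$$

*Proof.* In both cases, $U_T=\sum_{i<T}\alpha_i\sup|e_i|$ is $O(S_T^{1/2}T^{-c})$. The function $wg'(w)$ is bounded. So $m_T=\max_{t\le T}\mathbb Ew_t^2$ satisfies $m_T\le C(S_T+U_T\sqrt{m_T})$, which gives $m_T=O(S_T)$.

Up to time $T$ we have $|w_t|=O(T)$. On that range, $G'(w)\le C\langle w\rangle\log^2T$ and $|G''|\le C\log^2T$. Taylor's formula and Doob's inequality give
$$\mathbb E\max_{t\le T}\Big|G(w_t)-G(w_0)-\sum_{i<t}\alpha_i(1+\iota_i)\Big|\le C\log^2T\Big[\Big(S_T\sum_{i<T}\alpha_i^2\Big)^{1/2}+S_T^{1/2}U_T+\sum_{i<T}\alpha_i^2\Big].$$
The right side is $O(S_TT^{-c})$. Apply Markov's inequality and the Borel–Cantelli lemma along $T=2^k$. ∎

The third lemma is the ratchet. Its proof uses the corrector expansion familiar from homogenization. Put
$$F(x,y)=\sin x+\sin y+\sin(x+y),\qquad\partial_{\mathbf n}=\partial_x+\sqrt2\,\partial_y.$$

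**Lemma 8.** There are $\kappa>0$ and a trigonometric polynomial $\chi$ such that $\Psi(x,y)=x+\chi(x,y)$ satisfies, everywhere,
$$\partial_{\mathbf n}^2\Psi+\kappa\langle\nabla F,\nabla\Psi\rangle\ge c>0,\qquad\partial_{\mathbf n}\Psi\ge\tfrac12.$$

*Proof.* Since $\sqrt2$ is irrational, $\partial_{\mathbf n}^2$ is invertible on trigonometric polynomials of mean zero. Write $z=x+y$ and $k=(1+\sqrt2)^2$, and let a bar denote the mean over the torus. The functions
$$\chi_1=\cos x+\frac{\cos z}k,\qquad\varrho=\sin x+\frac{\sin y}2+\frac{2\sin z}k$$
satisfy $\partial_{\mathbf n}^2\chi_1=-\partial_xF$ and $\partial_{\mathbf n}^2\varrho=(\partial_x^2+\partial_y^2)F$. Moreover,
$$\langle\nabla F,\nabla\chi_1\rangle=-\sin x\,(\cos x+\cos z)-\frac{\sin z}k(\cos x+\cos y+2\cos z).$$
This function has mean zero. Its coefficients on $\sin x$, $\sin y$ and $\sin z$ are $-\frac1{2k}$, $\frac12-\frac1{2k}$ and $0$.

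Let $\chi_2$ solve $\partial_{\mathbf n}^2\chi_2=-\langle\nabla F,\nabla\chi_1\rangle$. Integration by parts gives
$$m:=\overline{\langle\nabla F,\nabla\chi_2\rangle}=-\overline{\chi_2\,\partial_{\mathbf n}^2\varrho}=\overline{\varrho\,\langle\nabla F,\nabla\chi_1\rangle}=\frac{k-3}{8k}>0.$$
Let $\chi_3$ solve $\partial_{\mathbf n}^2\chi_3=m-\langle\nabla F,\nabla\chi_2\rangle$, and put $\chi=\kappa\chi_1+\kappa^2\chi_2+\kappa^3\chi_3$. The two expressions in the lemma are then $m\kappa^3+O(\kappa^4)$ and $1+O(\kappa)$. Take $\kappa$ small. ∎

#### Proof of Theorem 2(a)

*The objective.* Let $h$ be a smooth bump function supported in $[0.8,1.2]$ and equal to $1$ on $[0.9,1.1]$. Define the reading of the clock by
$$\hat t(w)=\big((1-\nu)G(w)_+/c_\alpha\big)^{1/(1-\nu)}.$$
Put $\ell_N=\alpha_N^{1/p}$. With $N$ ranging over the powers of two above a large $N_0$, set
$$J(x,y,w)=g(w)+\kappa\sum_Nh\big(\hat t(w)/N\big)\,\alpha_N\,F(x/\ell_N,\ y/\ell_N).$$

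The $i$-th derivative of $h(\hat t(w)/N)$ is $O(w^{-i})$. So the $i$-th derivatives of the $N$-th summand are $O(\ell_N^{p-i})$. Over a distance $\mathsf h$, its $D$-th derivative changes by at most
$$C\min\{\ell_N^{p-D},\ \ell_N^{p-D-1}\mathsf h\}\le C\mathsf h^{p-D}.$$
The summands have disjoint supports, so $J$ is $p$-smooth.

On the support of the $N$-th summand, the ratio $\iota=\partial_w(J-g)/g'$ is $O(\alpha_N\log^2N)$. Given $\eta$, we choose $N_0$ so that $|J|\le\eta$, $\|\nabla J\|\le\eta$ and $|\iota|\le\frac12$.

*The clock.* The conditional mean of $w_{t+1}-w_t$ is exactly $\alpha_t\partial_wJ(\theta_t)$. Lemma 7, with $e_t=0$, shows first that $w_t\to\infty$. Then $\iota_t\to0$, and so $G(w_t)\sim S_t$. Hence $\hat t(w_t)/t\to1$ almost surely.

Given $T$, let $N$ be the power of two in $(T/4,T/2]$, and write $\ell=\ell_N$. The statements about the trajectory below hold with probability tending to one.

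*Between sets of teeth.* For $t\in[1.3N,1.5N]$, all the cutoffs vanish, so $\partial_xJ(\theta_t)=0$. By (2) and (7), Lemma 6 applies with $u=0$. It gives $\mathcal E_T\ge c\min\{1,\rho\alpha\}$.

The ratio of $\rho^2\alpha^{2-2/p}$ to $\rho\alpha$ is of order $\rho\alpha/\ell^2$, which is comparable to a power of $T$. If it stays bounded, the proof is complete. We may therefore assume that $\ell=o(\sqrt{\rho\alpha})$.

*On the teeth.* For $t\in[N,(1+\eta)N]$, the $N$-th cutoff equals $1$, (8) holds, and $\alpha_t=\alpha_N(1+O(\eta))$. Put
$$X_t=\ell\,\Psi(\tilde x_t/\ell,\ \tilde y_t/\ell)=x_t+O(\ell).$$
We have $\nabla_{x,y}J=\kappa(\alpha_N/\ell)\nabla F$ and $\alpha/\ell^2=O(1)$. By (2) and Taylor's formula,
$$X_{t+1}-X_t=\alpha_t\langle\nabla\Psi,\xi\rangle+\frac{\alpha_t\alpha_N}\ell\kappa\langle\nabla F,\nabla\Psi\rangle+\frac{\alpha_t^2}{2\ell}\nabla^2\Psi[\xi,\xi]+O(\alpha^2).$$
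Here $\xi$ is the $(x,y)$ part of $\xi_{t+1}$, and derivatives are evaluated at $(\tilde x_t,\tilde y_t)/\ell$.

Let $\alpha_t\zeta_{t+1}$ be the sum of the first term and the conditionally centred third term. By (7), Lemma 8 and $\alpha/\ell\to0$, the conditional variance of $\zeta_{t+1}$ is always at least $1/5$ for large $T$. By (8),
$$X_{t+1}-X_t=\alpha_t\zeta_{t+1}+\frac{\alpha_t\alpha_N}\ell\Big(\partial_{\mathbf n}^2\Psi+\kappa\langle\nabla F,\nabla\Psi\rangle+O(\eta)\Big)+O(\alpha^2).$$
The constant in $O(\eta)$ is absolute. By Lemma 8, we can fix $\eta$ so that the bracket lies between two positive constants. Lemma 6 then applies with $u=\alpha^{1-1/p}$, because $\ell=o(\Theta)$. ∎

#### Proof of Theorem 2(b)

Take $J=g(x)$. By (2), Lemma 7 applies to $\tilde x_t$ with $\iota_t=0$ and $e_t=O(\alpha_t)$. So $G(\tilde x_t)\sim S_t$ almost surely. Since $G(x)\asymp x^2\log^2x$ for large $x$,
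$$g'(\tilde x_t)\asymp\frac1{\sqrt{S_t}\,\log t}.$$
By (2) and (7), Lemma 6 applies on $[T/2,T]$ with $u=1/(\sqrt{\alpha T}\log T)$. ∎

#### Proof of Theorem 2(c)

Take $J=0$. Add an independent action component $k\in\mathbb Z_3$ with
$$\mathbb P(k)=\tfrac13\big(1+\tfrac12\cos(x-2\pi k/3)\big).$$
Let the state also record the previous value $k^-$ of this component, which the features ignore. Add $16b\sin(2\pi(k-k^-)/3)$ to the reward.

For fixed $\theta$, the chain is stationary after one step. The matrix $\mathbf A_\theta$, the target $v^*$, the mean critic update and the bound (7) are unchanged. So Assumptions 1–4 and Lemma 6 still hold.

Put $f(x)=\mathbb Ee^{2\pi\mathrm ik/3}=e^{\mathrm ix}/4$. Then
$$L=16b\operatorname{Im}(f\bar f)=0,\qquad M=\big(16b\operatorname{Im}(f'\bar f),\,0,\,0\big)=(b,0,0).$$
The bias is therefore $b$. By (2), the hypothesis of Lemma 6 holds surely on $[T/2,T]$ with $u=b$, with constants that do not depend on $b\in(0,1]$. ∎
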